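\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{times}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{theorema}{Theorem}[section]

\DeclareMathOperator{\var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\htheta}{\widehat{\theta}}

\title{A short proof of the mean squared error bound for regularized
  nested Monte Carlo Sobol' index estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The nested Monte Carlo estimator of a Sobol' index is a ratio whose
  denominator can be arbitrarily small. Kouye and Mazo added a constant
  $h$ to this denominator and bounded both the Hessian matrix and the
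  mean squared error of the resulting estimator, for fixed $h$ and
  large numbers of explorations and repetitions. A short proof of the
  two bounds is given. It rests on an elementary inequality for pairs
  of observations, which controls the denominator with either half of
  the sample. The argument uses four moments instead of sixteen. It
  applies to any number of repetitions, once the number of explorations
  exceeds a multiple of $\log(2/h)$. Hence $h$ may vanish as the budget
  $T$ grows, and the mean squared error is then $O(T^{-2/3})$.
\end{abstract}

\section{Introduction}

Sobol' indices measure the share of the variance of a quantity of
interest that is due to a group of inputs. When the model is stochastic,
this quantity is usually a conditional expectation, which has to be
simulated too. One draws $n$ input values (the explorations) and
averages $m$ runs at each of them (the repetitions). To divide a budget
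$T=nm$ between the two, one needs a bound on the mean squared error
(MSE). The obstacle is that the estimator is divided by an empirical
variance.

Several kinds of guarantees are available. A first kind concerns the
distribution of the estimator. \citet{gamboa} proved limit theorems and,
for bounded outputs, concentration inequalities in deterministic models,
and \citet{mazo} proved asymptotic normality in stochastic models. A
second kind concerns the MSE of nested estimators without a random
denominator, for which the rate $T^{-2/3}$ is classical \citep{gordy}.
The recent study of the numerator of the Sobol' index by \citet{zhang}
is of this kind. A third kind concerns the risk of other estimators,
built on metamodels or nonparametric regression \citep{castellan,panin}.

For the nested ratio itself, \citet[Theorem~1]{kouye} added a constant
$h\in(0,1)$ to the denominator and obtained two conclusions, for fixed
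$h$ and $n,m\to\infty$. The Hessian matrix of the regularized ratio has
a bounded fourth moment, and the MSE is $O(1/n+\rho^2/m^2+h^2)$, where
$\rho$ is the mean variance of the intrinsic noise. Both constants are
independent of $h$. Theirs is the only proof we know of. It starts from
a second-order Taylor expansion and compares the remainder with the
linear term. This takes a lower bound on the variance of the linear
term, eighth-moment estimates from the Marcinkiewicz--Zygmund
inequality, a combinatorial expansion of the moments of the inner
averages up to order sixteen, and a limit theorem for inverse moments.

In this paper, these steps are replaced by a single bound on the
denominator, from which each conclusion follows in a few lines. Apart
from textbook facts, only Hoeffding's inequality is used. The bounds
obtained are non-asymptotic and allow $h$ to vanish, which answers a
question raised in the conclusion of \citet{kouye}.

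Section~\ref{sec:setting} defines the estimator.
Section~\ref{sec:denominator} states the bound on the denominator and
discusses the ideas behind it. Section~\ref{sec:application} states the
theorem and compares its hypotheses with the original ones. The proofs
follow the conclusion; that of the theorem consists of
Appendices~\ref{app:denominator} and~\ref{app:main}.

\section{Sobol' index estimation for stochastic models}
\label{sec:setting}

Let $\X=(X_1,\dots,X_p)$ be the inputs and let $Z$, independent of $\X$,
be the intrinsic noise. Fix $u\subset\{1,\dots,p\}$. As pick-freeze
estimation requires, the subvector $\X_u$ is independent of the
complementary subvector $\X_{\sim u}$. Write $\varphi$ for a real output
$\varphi(\X,Z)$, and put
\[
  Q(\X)=\E[\varphi\mid\X],\qquad V=\var Q(\X),\qquad
  \rho=\E\var[\varphi\mid\X].
\]
We always assume that $\E\varphi^2<\infty$ and $V>0$. With
$\theta_1=\E Q(\X)^2$, $\theta_2=\E Q(\X)$ and
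$\theta_3=\E(\E[Q(\X)\mid\X_u]^2)$, the Sobol' index of $\X_u$ is
\[
  S_u=g(\theta),\qquad g(x)=\frac{x_3-x_2^2}{x_1-x_2^2}.
\]
Jensen's inequality gives $\theta_2^2\le\theta_3\le\theta_1$, so
$0\le S_u\le1$.

Take copies $\X^{(i)},\widetilde\X^{(i)}$ of $\X$ and copies
$Z^{(i,j)},\widetilde Z^{(i,j)}$ of $Z$, all independent, and define
\[
  A_i=\frac1m\sum_{j=1}^m\varphi(\X^{(i)},Z^{(i,j)}),\qquad
  B_i=\frac1m\sum_{j=1}^m
  \varphi(\widetilde\X^{(i)}_{\sim u},\X^{(i)}_u,\widetilde Z^{(i,j)}).
\]
The nested Monte Carlo estimator of $\theta$ is
\begin{equation}\label{eq:estimator}
  \htheta=\frac1n\sum_{i=1}^n\,(A_i^2,\;A_i,\;A_iB_i).
\end{equation}
The pairs $(A_i,B_i)$ are i.i.d. The variables $A_i$ and $B_i$ have the
same law and are independent given the inputs. Conditioning on the
inputs yields
\begin{equation}\label{eq:mean}
  \E\bigl(A_i-Q(\X^{(i)})\bigr)^2=\rho/m,\qquad
  \mu_m:=\E\htheta=\theta+(\rho/m,0,0),
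\end{equation}
and convexity yields $\E|A_i|^q=\E|B_i|^q\le\E|\varphi|^q$ for $q\ge1$.

For $h\in(0,1)$, the regularized estimator of \citet{kouye} is
$g_h(\htheta)$, where
\[
  g_h=N/D,\qquad N(x)=x_3-x_2^2,\qquad D(x)=h+x_1-x_2^2.
\]
Note that
\begin{equation}\label{eq:D}
  D(\htheta)=h+\frac1n\sum_{i=1}^n(A_i-\htheta_2)^2,\qquad
  D(\mu_m)=h+V+\rho/m.
\end{equation}
Being concave, $D$ is therefore positive on the segment
$L=\{\lambda\htheta+(1-\lambda)\mu_m:\lambda\in[0,1]\}$.

Below, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_F$ the Frobenius
norm. The letter $C$ denotes finite constants that may change from one
occurrence to the next. They depend on the model, but never on $n$, $m$
or $h$.

\section{Control of the regularized denominator}
\label{sec:denominator}

Every division by $D$ will be absorbed by the weight
\[
  w(x)=1+\frac{1+x_2^2}{D(x)}=\frac{1+h+x_1}{D(x)}.
\]
Split the explorations into two halves,
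$I_1=\{1,\dots,\lfloor n/2\rfloor\}$ and
$I_2=\{\lfloor n/2\rfloor+1,\dots,n\}$. The weight can be bounded while
ignoring either of them.

\begin{proposition}\label{prop:denominator}
  There is a constant $K$, depending only on the model, with the
  following property. If $h\in(0,1)$, $m\ge1$ and $n\ge K\log(2/h)$,
  then for each $s\in\{1,2\}$ there is a random variable $W_s$,
  independent of $(A_i,B_i)_{i\in I_s}$, such that
  \[
    \sup_{x\in L}w(x)\le W_s\qquad\text{and}\qquad \E W_s^{12}\le C.
  \]
\end{proposition}

The reason is that two distinct observations cannot both be close to the
empirical mean, wherever that mean lies. Each pair of observations thus
makes its own contribution to $D(\htheta)$, and disjoint pairs give
independent lower bounds. Since $W_s$ is independent of the half $I_s$,
it can multiply a statistic of that half without raising the number of
moments needed.

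\begin{remark}
  The weight $w(\htheta)$ is the trace of the inverse of the empirical
  Gram matrix of the vectors $(1,A_i)$, with $h$ added to the last
  diagonal entry. Bounding such a matrix from below through bounded
  variables is the idea of the small-ball method \citep{koltchinskii}.
  \citet{mourtada} bounded inverse moments in any dimension, under a
  condition that would exclude discrete outputs here. Treating an
  inverse moment with an exponential inequality is also standard; see
  \citet{wu} and the discussion in \citet{sung}. Sample splitting, and
  the use of the arithmetic--geometric mean inequality for inverse
  moments, are folklore. We borrow these ideas, but use no result of
  those papers.
\end{remark}

\section{Application to the regularized estimator}
\label{sec:application}

\begin{theorem}\label{thm:main}
  Assume that $\E\varphi^4<\infty$. For all $h\in(0,1)$, $m\ge1$ and
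  $n\ge K\log(2/h)$,
  \begin{equation}\label{eq:hessian}
    \E\Bigl(\sup_{\lambda\in[0,1]}
    \bigl\|\nabla^2g_h(\lambda\htheta+(1-\lambda)\mu_m)\bigr\|_F^4\Bigr)
    \le C
  \end{equation}
  and
  \begin{equation}\label{eq:mse}
    \E\bigl(g_h(\htheta)-g(\theta)\bigr)^2
    \le C\Bigl(\frac1n+\frac{\rho^2}{m^2}+h^2\Bigr).
  \end{equation}
\end{theorem}

Fixing $h$ and letting $n,m\to\infty$ gives both assertions of Theorem~1
of \citet{kouye}: \eqref{eq:hessian} gives their Assumption~2, and
\eqref{eq:mse} is their MSE bound. The condition on $n$ is also met when
$h$ decreases like a power of $n$, so \eqref{eq:mse} yields a rate.

\begin{corollary}
  Assume that $\E\varphi^4<\infty$ and fix $\gamma\ge1/3$. If
  $m=\lceil T^{1/3}\rceil$, $n=\lfloor T/m\rfloor$ and $h=T^{-\gamma}$,
  then $\E(g_h(\htheta)-S_u)^2=O(T^{-2/3})$ as $T\to\infty$.
\end{corollary}

It remains to compare the hypotheses. \citet{kouye} state the condition
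$\E Q(\X)^{16}<\infty$, which does not restrict the noise. However, they
also take the covariance matrix of $\htheta$ to be finite (their
Assumption~1), and their proof uses $\E A_1^{16}<\infty$. The next
proposition shows that nothing is lost with our hypothesis. It plays no
part in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:moments}
  \leavevmode
  \begin{enumerate}
  \item[(a)] If $\htheta$ has a finite covariance matrix for some $n$
    and $m$, then $\E\varphi^4<\infty$.
  \item[(b)] There is a model with $Q$ bounded and
    $\E|\varphi|^q<\infty$ for all $0<q<4$, in which the left-hand side
    of \eqref{eq:hessian} is infinite for all $n$, $m$ and $h$.
  \item[(c)] Even if $\E\varphi^4=\infty$, for each fixed $h\in(0,1)$
    the MSE tends to $S_u^2h^2/(V+h)^2$ as $n,m\to\infty$. In
    particular, \eqref{eq:mse} holds with $C=V^{-2}$ for all large $n$
    and $m$.
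  \end{enumerate}
\end{proposition}

By (a), our hypothesis follows from their Assumption~1. By (b), the
Hessian bound would be false under a moment condition on $Q$ alone. By
(c), their asymptotic MSE bound holds whenever its right-hand side is
finite, since $\E\varphi^2=\theta_1+\rho$.

\section{Conclusion}

The Hessian bound and the MSE bound for the regularized Sobol' index
estimator were both derived from one estimate on its denominator. The
same argument lowered the moment condition to order four and allowed the
regularization parameter to vanish. The constants depend on the law of
the output and were not optimized. Accordingly, the results support
taking the number of repetitions of order $T^{1/3}$, but they do not
identify the best multiple of $T^{1/3}$.

\appendix

\section{Proof of Proposition~\ref{prop:denominator}}
\label{app:denominator}

For $h\in[0,1)$ and real $a,b$, define
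\[
  \psi_h(a,b)=\frac{\min\{1,\,h+(a-b)^2\}}{1+a^2}\in[0,1].
\]
The number $\E\psi_0(A_1,A_2)$ is positive for every $m$, because
$\var A_1\ge V>0$. As $\psi_0$ is bounded and continuous,
\eqref{eq:mean} shows that this number tends to
$\E\psi_0(Q(\X^{(1)}),Q(\X^{(2)}))>0$ as $m\to\infty$. Hence it is at
least $2c$ for all $m$, for some $c\in(0,1/2]$.

Take $K=60/c^2$ and $k=\lfloor n/4\rfloor$. As $n\ge240\log2$, we have
$k\ge24$ and $k\ge n/5$. Choose $k$ disjoint pairs of indices $(i,j)$
outside $I_s$. Let $\xi_1,\dots,\xi_k$ be the corresponding i.i.d.\
variables $\psi_h(A_i,A_j)$, let $\bar\xi$ be their average, and set
\[
  W_s=1+\frac{1+\theta_2^2}{V}+\frac{30}{\bar\xi}.
\]
This variable is independent of $(A_i,B_i)_{i\in I_s}$.

\paragraph{The pointwise bound.}
For real $z$, we have $z^2\le2a^2+2(a-z)^2$, whence Peetre's inequality
$1+z^2\le2(1+a^2)(1+(a-z)^2)$. Therefore
\[
  (1+z^2)\,\psi_h(a,b)\le2\bigl[h+(a-b)^2+(a-z)^2\bigr]
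  \le6\bigl[h+(a-z)^2+(b-z)^2\bigr].
\]
Take $z=\htheta_2$ and sum over the $k$ pairs. By \eqref{eq:D},
\[
  (1+\htheta_2^2)\,k\bar\xi\le6nD(\htheta)\le30kD(\htheta),
\]
so $w(\htheta)\le W_s$. Also $w(\mu_m)\le W_s$, since $D(\mu_m)\ge V$.
On $L$, the inequality $w(x)\le W_s$ reads $1+x_2^2\le(W_s-1)D(x)$, with
a convex left-hand side and a concave right-hand side. It holds at both
ends of $L$, hence on all of $L$.

\paragraph{The moment bound.}
Let $M=1+\E\varphi^2$. Since $\psi_h(a,b)\ge h/(1+a^2)$, we have
$\E\xi_1^{-1}\le M/h$. The arithmetic--geometric mean inequality and
independence give
\[
  \E\bar\xi^{-k}\le\E\bigl(\xi_1^{-1}\cdots\xi_k^{-1}\bigr)\le(M/h)^k.
\]
As $k\ge24$, Jensen's inequality gives $\E\bar\xi^{-24}\le(M/h)^{24}$.
Moreover, $\E\xi_1\ge2c$ because $\psi_h\ge\psi_0$, so
$\Prob(\bar\xi<c)\le e^{-2c^2k}$ by Hoeffding's inequality
(Appendix~\ref{app:hoeffding}). Splitting on this event and using the
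Cauchy--Schwarz inequality,
\[
  \E\bar\xi^{-12}\le c^{-12}+(M/h)^{12}e^{-c^2k}\le c^{-12}+M^{12},
\]
where the last step uses $c^2k\ge c^2n/5\ge12\log(2/h)$. Thus
$\E W_s^{12}\le C$. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\subsection*{Proof of the Hessian bound}

We work on $L$, where $w\ge1$. The gradients and Hessian matrices of $N$
and $D$ have norm at most $2(1+x_2^2)\le2wD$. Differentiating the
identity $g_hD=N$ once, and then a second time, therefore gives
\begin{align*}
  \|\nabla g_h\|&\le2w(1+|g_h|),\\
  \|\nabla^2g_h\|_F&\le2w(1+|g_h|)+4w\|\nabla g_h\|\le10w^2(1+|g_h|).
\end{align*}
Put $\beta=(n^{-1}\sum_iB_i^2)^{1/2}$. We have
$|\htheta_3|\le\beta\,\htheta_1^{1/2}$ by the Cauchy--Schwarz
inequality, and $0\le\theta_3\le\theta_1$. So the convex condition
$|x_3|\le(1+\beta)(1+x_1)$ holds at both ends of $L$, hence on $L$.
Since $1+x_1$ and $x_2^2$ are both at most $wD$,
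\begin{equation}\label{eq:size}
  |g_h|\le(2+\beta)\,w\qquad\text{on }L.
\end{equation}
Thus $\|\nabla^2g_h\|_F\le10(3+\beta)w^3$. Using
$\beta^4\le n^{-1}\sum_iB_i^4$ and Proposition~\ref{prop:denominator},
\[
  \sup_L\|\nabla^2g_h\|_F^4
  \le\frac Cn\sum_{s=1}^2\sum_{i\in I_s}(1+B_i^4)\,W_s^{12}.
\]
The two factors of each term are independent and have expectation at
most $C$. This proves \eqref{eq:hessian}. \qed

\subsection*{Proof of the mean squared error bound}

As in \citet[Section~4]{gamboa}, we clear the denominator:
$g_h-S_u=(N-S_uD)/D$. The definition of $S_u$ gives
\[
  N(x)-S_uD(x)
  =(x_3-\theta_3)-S_u(x_1-\theta_1)-(1-S_u)(x_2^2-\theta_2^2)-S_uh.
\]
Since $x_2^2-\theta_2^2=2\theta_2(x_2-\theta_2)+(x_2-\theta_2)^2$, the
absolute value of this expression is at most $C\Delta(x)$, where
\[
  \Delta(x)=h+\|x-\theta\|+(x_2-\theta_2)^2
\]
is nonnegative and convex. Let $\htheta^{(s)}$ be the average
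\eqref{eq:estimator} taken over $I_s$ only. Then $\htheta$ is a convex
combination of $\htheta^{(1)}$ and $\htheta^{(2)}$. As $1/D\le w$,
\[
  |g_h(\htheta)-S_u|\le C\,w(\htheta)\,\Delta(\htheta)
  \le C\sum_{s=1}^2W_s\,\Delta(\htheta^{(s)}).
\]
The two factors of each term are again independent, so the MSE is at
most $C\sum_s\E\Delta(\htheta^{(s)})^2$. Finally, $\htheta^{(s)}$ is an
average of $\ell=|I_s|\ge n/3$ i.i.d.\ vectors with mean $\mu_m$.
Expanding the powers and using \eqref{eq:mean},
\[
  \E\|\htheta^{(s)}-\theta\|^2
  \le\frac{2\E\varphi^4+\E\varphi^2}{\ell}+\frac{\rho^2}{m^2},\qquad
  \E(\htheta^{(s)}_2-\theta_2)^4
  \le\frac{3\,\E(A_1-\theta_2)^4}{\ell^2}\le\frac{C}{\ell^2}.
\]
This proves \eqref{eq:mse}. \qed

\section{Proof of Proposition~\ref{prop:moments}}

(a) Since $A_1^2\le n\htheta_1$, we have $\E A_1^4<\infty$. Conditional
expectations preserve this property, and
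\[
  \varphi(\X^{(1)},Z^{(1,1)})
  =m\,\E[A_1\mid\X^{(1)},Z^{(1,1)}]-(m-1)\,\E[A_1\mid\X^{(1)}].
\]

(b) Let $\varphi=X_1+Z$, where $X_1$ is uniform on $[0,1]$ and $Z$ has
Student's law with four degrees of freedom. The first diagonal entry of
$\nabla^2g_h(\htheta)$ is $2N(\htheta)/D(\htheta)^3$. Given all the
other simulated variables, it is an affine function of
$\widetilde Z^{(1,1)}$, whose slope $2A_1/(nmD(\htheta)^3)$ is almost
surely nonzero. Its fourth moment is infinite because $\E Z^4=\infty$.

(c) Replace $A_i$ and $B_i$ in \eqref{eq:estimator} by their conditional
means given the inputs. By \eqref{eq:mean} and the Cauchy--Schwarz
inequality, this changes $\htheta$ by at most $C/\sqrt m$ in mean. The
new average does not depend on $m$ and tends to $\theta$ by the law of
large numbers. Hence, in probability as $n,m\to\infty$,
\[
  g_h(\htheta)-S_u\longrightarrow g_h(\theta)-S_u=-S_uh/(V+h).
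\]
It remains to check that $g_h(\htheta)^2$ is uniformly integrable over
$m\ge1$ and $n\ge K\log(2/h)$. Neither \eqref{eq:size} nor
Proposition~\ref{prop:denominator} uses fourth moments, and together
they give
\[
  g_h(\htheta)^2\le\frac8n\sum_{s=1}^2\sum_{i\in I_s}(1+B_i^2)\,W_s^2.
\]
The $B_i^2$ are uniformly integrable, being bounded by averages of
variables distributed as $\varphi^2$. So are the $W_s^2$, whose sixth
moments are bounded. Uniform integrability is preserved by products of
independent factors and by averages, which ends the proof. \qed

\section{Hoeffding's inequality}
\label{app:hoeffding}

\begin{theorema}[\citealp{hoeffding}]
  If $\bar\xi$ is the average of $k$ independent random variables with
  values in $[0,1]$, then
  $\Prob(\bar\xi\le\E\bar\xi-t)\le e^{-2kt^2}$ for every $t>0$.
\end{theorema}

\begin{thebibliography}{99}

\bibitem[Castellan et~al.(2020)]{castellan}
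G.~Castellan, A.~Cousien and V.~C. Tran.
Nonparametric adaptive estimation of order 1 Sobol indices in stochastic
models, with an application to epidemiology.
\emph{Electronic Journal of Statistics}, 14, 2020. arXiv:1611.07230.

\bibitem[Gamboa et~al.(2016)]{gamboa}
F.~Gamboa, A.~Janon, T.~Klein, A.~Lagnoux and C.~Prieur.
Statistical inference for Sobol pick-freeze Monte Carlo method.
\emph{Statistics}, 50, 2016. Numbering as in arXiv:1303.6447.

\bibitem[Gordy and Juneja(2010)]{gordy}
M.~B. Gordy and S.~Juneja.
Nested simulation in portfolio risk measurement.
\emph{Management Science}, 56, 2010.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Koltchinskii and Mendelson(2015)]{koltchinskii}
V.~Koltchinskii and S.~Mendelson.
Bounding the smallest singular value of a random matrix without
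concentration.
\emph{International Mathematics Research Notices}, 2015.
arXiv:1312.3580.

\bibitem[Kouye and Mazo(2022)]{kouye}
H.~M. Kouye and G.~Mazo.
Regularizing nested Monte Carlo Sobol' index estimators to balance the
trade-off between explorations and repetitions in global sensitivity
analysis of stochastic models.
arXiv:2210.08807, 2022. Numbering as in the version of March 2024.

\bibitem[Mazo(2021)]{mazo}
G.~Mazo.
A trade-off between explorations and repetitions for estimators of two
global sensitivity indices in stochastic models induced by probability
measures.
\emph{SIAM/ASA Journal on Uncertainty Quantification}, 9, 2021.

\bibitem[Mourtada(2022)]{mourtada}
J.~Mourtada.
Exact minimax risk for linear least squares, and the lower tail of
sample covariance matrices.
\emph{The Annals of Statistics}, 50, 2022. arXiv:1912.10754.

\bibitem[Panin(2021)]{panin}
I.~Panin.
Risk of estimators for Sobol' sensitivity indices based on metamodels.
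\emph{Electronic Journal of Statistics}, 15, 2021. arXiv:1912.11070.

\bibitem[Sung(2010)]{sung}
S.~H. Sung.
On inverse moments for a class of nonnegative random variables.
\emph{Journal of Inequalities and Applications}, Article 823767, 2010.

\bibitem[Wu et~al.(2009)]{wu}
T.-J. Wu, X.~Shi and B.~Miao.
Asymptotic approximation of inverse moments of nonnegative random
variables.
\emph{Statistics \& Probability Letters}, 79, 2009.

\bibitem[Zhang and Chen(2026)]{zhang}
J.~Zhang and X.~Chen.
Nested simulation methods for Sobol' index estimation: bias correction,
budget allocation, and Latin hypercube sampling.
arXiv:2607.05809, 2026.

\end{thebibliography}

\end{document}
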